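# A Short Convergence Proof for the Improved Dual Parameterization Algorithm in Quadratic Semi-infinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**—A short proof is given of the convergence theorem of Ho, Ling, Liu, Tam and Teo for their dual parameterization algorithm. The setting is a feasible, strictly convex quadratic program whose linear constraints depend continuously on an index in a compact set. The grids are assumed to become dense, and the run to solve at least one subproblem. With zero tolerance and no stopping, the iterates converge to the solution. With a small positive tolerance and enough iterations, a final descent to a local minimizer returns the exact solution, provided that the parameterized dual problems have finitely many local minimum values. The proof follows a single quantity, the dual gap, and rests on two quadratic identities and uniform continuity. It uses no subsequences, no primal subproblems and no strong duality theorem.

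**Index Terms**—Semi-infinite programming, dual parameterization, exchange methods, convergence.

## I. INTRODUCTION

Specifications that must hold throughout a frequency band or a time interval lead to optimization problems with infinitely many constraints [1], [2]. The dual parameterization method [3] treats such problems by optimizing the weights and positions of finitely many index points. In the version of Ho, Ling, Liu, Tam and Teo [1] (see also [4]), one most violated grid point is added at a time, old points are dropped to keep the subproblems small, and a local search finishes the computation. The main theorem of [1] asserts that the iterates converge and that, under a finiteness hypothesis, the local search finds the exact solution.

Three lines of argument are available for results of this kind. The proof in [1] passes to primal subproblems by Dorn's duality. It extracts three successive subsequences to prove, by contradiction, that cluster points are feasible, and a second contradiction gives convergence. The claim about the local search relies in addition on the theory of measure-valued multipliers in [3].

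The second line is that of outer approximation with discarded constraints, which goes back to Topkis [5] and Haugazeau [6]. A concise version is [7, Proposition 2.1]. It shows that the steps are square summable and deduces convergence if all cluster points are feasible. To adapt it to the algorithm of [1], one must identify the iterates as projections and verify the hypothesis on cluster points. The stopping rule and the local search then need arguments of their own.

The third line, which is the closest to this paper, is the dual analysis of Cerulli *et al.* [8] and of Oustry and Cerulli [9]. The proof in [9] uses a minimax theorem, a dual optimum supplied by Slater's condition, and an induction. It yields a rate of convergence, which is not sought here. However, it concerns an oracle with bounded relative error rather than a sequence of grids, and it has no local search.

In this paper, the whole algorithm, including the local search, is treated as a descent method for the dual gap. A large violation forces a definite decrease of the gap, and a small violation on a fine grid forces the gap to be small. Since the gap bounds the squared distance to the solution at *every* dual feasible point, one estimate settles the convergence, the stopping rule and the local search. Cluster points, dual optima and the number of index points needed for strong duality never enter.

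The ingredients are classical, and the contribution is the shorter route through them. Lemma 1 is weak duality with its remainder retained. Lemma 2 uses the coordinate step of Hildreth [10], which also underlies [9, eq. (5)]. The idea of starting the local search below every nonoptimal local minimum value comes from [1].

The proof in [1] uses three conventions that its statement leaves implicit:

1. The iterates solve their subproblems, which requires the run to get started.
2. Exact convergence of the sequence refers to zero tolerance.
3. The local search does not increase the cost.

They are made explicit here, because the statement is false if any of them is dropped.

Section II states the problem. Section III presents the algorithm, three lemmas and the theorem, whose proof is in Appendix I. Section IV gives an example showing the need for the conventions, and Section V draws conclusions.

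## II. PROBLEM FORMULATION

Let $\Delta\subset\mathbb R$ be nonempty and compact. Let $\mathbf A:\Delta\to\mathbb R^{m\times S}$ and $\mathbf c:\Delta\to\mathbb R^m$ be continuous, let $\mathbf Q$ be symmetric positive definite, and let $\mathbf b\in\mathbb R^S$ and $p\in\mathbb R$.

**Problem (P)**

$$\min_{\mathbf x\in\mathbb R^S}\ J(\mathbf x)=\tfrac12\mathbf x^T\mathbf Q\mathbf x+\mathbf b^T\mathbf x+p,$$

$$\text{subject to}\quad \mathbf g(\mathbf x,\omega)=\mathbf A(\omega)\mathbf x-\mathbf c(\omega)\le\mathbf 0\quad\text{for all }\omega\in\Delta.$$

**Assumption 1**

Problem **P** has a feasible point.

This is weaker than the Slater condition of [1], which asks for a point satisfying every constraint strictly. The feasible set is closed and convex, and $J$ is strictly convex with compact sublevel sets. Hence **P** has a unique solution $\mathbf x^*$.

Write $J^*=J(\mathbf x^*)$ and $\|\mathbf y\|^2=\mathbf y^T\mathbf Q\mathbf y$. The largest entry of $\mathbf g(\mathbf x,\omega)$ is denoted by $g_{\max}(\mathbf x,\omega)$. Fix $M>0$ such that $\mathbf a^T\mathbf Q^{-1}\mathbf a\le M$ for every row $\mathbf a^T$ of every $\mathbf A(\omega)$.

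## III. CONVERGENCE OF THE IMPROVED DUAL PARAMETERIZATION ALGORITHM

A *dual point* $\mathbf z$ consists of a vector $\mathbf x\in\mathbb R^S$, nodes $\omega_1,\dots,\omega_k\in\Delta$ and nonnegative weight vectors $\boldsymbol\mu_1,\dots,\boldsymbol\mu_k\in\mathbb R^m$, where $k\ge0$, such that

$$\mathbf Q\mathbf x+\mathbf b+\sum_{j=1}^k\mathbf A(\omega_j)^T\boldsymbol\mu_j=\mathbf 0.\tag{1}$$

Its cost is

$$D(\mathbf z)=\tfrac12\mathbf x^T\mathbf Q\mathbf x+\sum_{j=1}^k\mathbf c(\omega_j)^T\boldsymbol\mu_j.$$

**Problem (PDP$_k$)**

Minimize $D$ over the dual points with $k$ nodes, which are free to move in $\Delta$.

**Problem (PDP$(Z)$)**

Minimize $D$ over the dual points whose nodes are the elements of a given finite set $Z\subset\Delta$.

The algorithm uses nonempty finite grids $\Delta_i\subset\Delta$, not necessarily nested, such that

$$\max_{\varpi\in\Delta}\ \min_{\omega\in\Delta_i}|\varpi-\omega|\to0\quad\text{as } i\to\infty.\tag{2}$$

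Put $G_i(\mathbf x)=\max_{\omega\in\Delta_i}g_{\max}(\mathbf x,\omega)$.

**Algorithm 1** (from [1])

- *Step 1.* Select $\mathbf x^0\in\mathbb R^S$, a tolerance $\varepsilon\ge0$, a number $N\in\{1,2,\dots,\infty\}$ and the grids.
- *Step 2.* Put $E_0=\emptyset$ and $i=0$.
- *Step 3.* Increase $i$ by one. Compute $v_i=G_i(\mathbf x^{i-1})$ and a point $\varpi_i\in\Delta_i$ attaining this maximum. If $v_i\ge\varepsilon$, go to Step 4. Otherwise keep $\mathbf x^i=\mathbf x^{i-1}$, $E_i=E_{i-1}$ and the weights, and then go to Step 6 if $i\ge N$ or repeat Step 3 if $i<N$.
- *Step 4.* Solve **PDP**$(Z_i)$ for $Z_i=E_{i-1}\cup\{\varpi_i\}$. Let $\mathbf x^i$ be the vector of the solution.
- *Step 5.* Retain a set $E_i\subset Z_i$ of at most $S+1$ nodes and a solution of **PDP**$(E_i)$ with the same vector $\mathbf x^i$. Return to Step 3.
- *Step 6.* With $k=|E_i|$, pass from the current dual point to a local minimizer of **PDP**$_k$ of no greater cost. Output its vector.

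Define the *gap* of a dual point by

$$\gamma(\mathbf z)=D(\mathbf z)+J^*-p.$$

Since $\gamma$ and $D$ differ by a constant, the dual problems can be read as minimizing $\gamma$.

**Lemma 1**

For every dual point $\mathbf z$ and every $\mathbf y\in\mathbb R^S$,

$$\gamma(\mathbf z)=J^*-J(\mathbf y)+\tfrac12\|\mathbf x-\mathbf y\|^2-\sum_j\boldsymbol\mu_j^T\mathbf g(\mathbf y,\omega_j).\tag{3}$$

In particular,

$$\gamma(\mathbf z)\ge\tfrac12\|\mathbf x-\mathbf x^*\|^2.\tag{4}$$

*Proof*

By (1), the sum in (3) equals $-(\mathbf Q\mathbf x+\mathbf b)^T\mathbf y-\sum_j\mathbf c(\omega_j)^T\boldsymbol\mu_j$. Substituting this and expanding the square gives (3). For (4), take $\mathbf y=\mathbf x^*$, where the sum is nonpositive. ∎

This lemma does not require $\mathbf z$ to solve any subproblem, so it also applies to the result of the local search.

**Lemma 2**

Let $\mathbf z$, with vector $\mathbf x$, solve **PDP**$(Z)$. Then:

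(a) $\gamma(\mathbf z)=J^*-J(\mathbf x)$.

(b) If $\varpi\in\Delta$ and $v=g_{\max}(\mathbf x,\varpi)\ge0$, every solution $\mathbf z'$ of **PDP**$(Z\cup\{\varpi\})$ satisfies $\gamma(\mathbf z')\le\gamma(\mathbf z)-v^2/(2M)$.

*Proof*

Take one scalar constraint $\mathbf a^T\mathbf y-c\le0$ of **P**, giving it weight zero if its index is outside $Z$. Add $t$ to its weight and replace $\mathbf x$ by $\mathbf x-t\mathbf Q^{-1}\mathbf a$. This preserves (1) and changes $\gamma$ by

$$-t(\mathbf a^T\mathbf x-c)+\tfrac12t^2\,\mathbf a^T\mathbf Q^{-1}\mathbf a.\tag{5}$$

If the weight is positive, small $t$ of either sign is allowed, so optimality forces $\mathbf a^T\mathbf x=c$. Hence the sum in (3) vanishes at $\mathbf y=\mathbf x$, which proves (a). For (b), apply (5) with $t=v/M$ to the constraint at $\varpi$ for which $\mathbf a^T\mathbf x-c=v$. ∎

By (a), the gap is unchanged when nodes are dropped in Step 5. By (b), it decreases when a violated constraint is added in Step 4.

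**Lemma 3**

Assume (2), and let $K\subset\mathbb R^S$ be a compact set containing no feasible point of **P**. Then there are $\eta>0$ and $n\ge1$ such that $G_i(\mathbf x)\ge\eta$ for all $\mathbf x\in K$ and $i\ge n$.

*Proof*

The function $G(\mathbf x)=\max_{\omega\in\Delta}g_{\max}(\mathbf x,\omega)$ is continuous and positive on $K$, so $G\ge2\eta$ on $K$ for some $\eta>0$. Since $g_{\max}$ is uniformly continuous on $K\times\Delta$, (2) gives $G_i\to G$ uniformly on $K$. ∎

Call a run *started* if it executes Step 4 at least once, or if $\mathbf x^0=-\mathbf Q^{-1}\mathbf b$, the solution of **PDP**$(\emptyset)$. Lemma 3 with $K=\{\mathbf x^0\}$ shows that any infeasible $\mathbf x^0$ gives a started run when $\varepsilon$ is small enough and $N$ is large enough.

**Theorem 1**

Under Assumption 1 and (2), the following hold for every started run of Algorithm 1.

(i) If $\varepsilon=0$ and $N=\infty$, then $\mathbf x^i\to\mathbf x^*$.

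(ii) If $\varepsilon>0$ and $N<\infty$, then Step 6 is reached. For every $\delta>0$ there are $\eta>0$ and $n$, independent of the run, such that the last iterate satisfies $\frac12\|\mathbf x^i-\mathbf x^*\|^2<\delta$ whenever $0<\varepsilon\le\eta$ and $n\le N<\infty$.

(iii) Suppose that **PDP**$_k$ has finitely many local minimum values for each $k\le S+1$. Then there are $\eta>0$ and $n$, independent of the run, such that any output of Step 6 equals $\mathbf x^*$ whenever $0<\varepsilon\le\eta$ and $n\le N<\infty$.

*Proof*

See Appendix I. ∎

Parts (i) and (iii) are the two assertions of [1, Theorem 1], and part (ii) is the form that convergence takes with a positive tolerance. The hypothesis of (iii) follows from that of [1], whether "local minima" there means points or values.

The theorem holds however the steps are performed. For completeness, we check that a started run can perform all of them under the Slater condition. Taking a Slater point for $\mathbf y$ in (3) bounds $\mathbf x$ and the weights on each sublevel set of $\gamma$. Hence **PDP**$(Z)$ and **PDP**$_k$ attain their minima, as Steps 4 and 6 require.

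For Step 5, Carathéodory's theorem [11, Section 17] says that a nonnegative combination of vectors in $\mathbb R^{S+1}$ is a nonnegative combination of at most $S+1$ of them. Apply it to $\sum_j[\mathbf A(\omega_j)\ \ \mathbf c(\omega_j)]^T\boldsymbol\mu_j$. This gives weights on a set $E_i$ of at most $S+1$ nodes with the same $\mathbf x$ and the same cost. They solve **PDP**$(E_i)$, which is a restriction of **PDP**$(Z_i)$.

## IV. NUMERICAL EXAMPLE

One example, which can be computed by hand, illustrates the theorem and the three conventions. Take $S=m=1$ and

$$J(x)=\tfrac12x^2+1,\qquad g(x,\omega)=\omega-x,\qquad\Delta=[-1,1],\qquad\Delta_i=\Big\{\tfrac{j}{i+1}:j=-i,\dots,i\Big\}.$$

The Slater condition and (2) hold, and $x^*=1$. Dual points satisfy $x=\sum_j\mu_j$ and

$$\gamma=\tfrac12(x-1)^2+\sum_j\mu_j(1-\omega_j).$$

*The start.* If $x^0=2$, no constraint is violated and the iterates never move. Step 6 then has $k=0$, and the only dual point has $x=0$. Thus both assertions can fail for a run that is not started.

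*The tolerance.* If $x^0=0$ and $\varepsilon=0$, then $x^i=i/(i+1)\to1$. If instead $\varepsilon>0$, each execution of Step 4 raises the iterate by at least $\varepsilon$, to a grid point below $1$. The sequence therefore stalls below $1$, even when $N=\infty$.

*The local search.* At a local minimizer of **PDP**$_k$, either all weights vanish and $\gamma=1/2$, or all nodes of positive weight equal $1$, $x=1$ and $\gamma=0$. For $x^0=0$ and $0<\varepsilon\le1/2$, the first iteration already gives $\gamma=3/8$, so Step 6 returns $x^*$ for every finite $N$. On the other hand, zero weights at negative nodes do form a local minimizer. A search allowed to increase the cost could therefore return $x=0$.

## V. CONCLUSION

The convergence theorem of [1], with its conventions made explicit, follows from the identities (3) and (5) and the uniform convergence of the grid maxima. The same bound on the gap controls the iterates and the final local search. Differentiability in the index is not used, and the Slater condition serves only to ensure that the minimizers requested by the algorithm exist.

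## APPENDIX I

*Proof of Theorem 1.*

Let $i_0=0$ if $\mathbf x^0=-\mathbf Q^{-1}\mathbf b$, and otherwise let $i_0$ be the first iteration that executes Step 4. For $i\ge i_0$, the retained dual point solves **PDP**$(E_i)$. By Lemma 2(a) and (4), its gap is $\gamma_i=J^*-J(\mathbf x^i)\ge0$.

Let $i>i_0$ from now on. If $v_i<\varepsilon$, then $\gamma_i=\gamma_{i-1}$. If $v_i\ge\varepsilon$, Lemma 2(b) gives $\gamma_i\le\gamma_{i-1}-v_i^2/(2M)$. Hence

$$\sum_{i>i_0,\ v_i\ge\varepsilon}v_i^2\le2M\gamma_{i_0}<\infty.\tag{6}$$

Given $\delta>0$, the compact set $K=\{\mathbf x:J(\mathbf x)\le J^*-\delta\}$ contains no feasible point. Take $\eta$ and $n$ from Lemma 3. Then

$$i\ge n\ \text{ and }\ v_i<\eta\quad\Longrightarrow\quad\mathbf x^{i-1}\notin K\quad\Longrightarrow\quad\gamma_i\le\gamma_{i-1}<\delta.\tag{7}$$

(i) By (6) with $\varepsilon=0$, we have $v_i<\eta$ for all large $i$, and so $\gamma_i<\delta$ for all large $i$ by (7). As $\delta$ is arbitrary, (4) gives $\mathbf x^i\to\mathbf x^*$.

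(ii) By (6), only finitely many iterations have $v_i\ge\varepsilon$. Thus Step 6 is reached at some $i\ge N$ with $v_i<\varepsilon$. If $\varepsilon\le\eta$ and $N\ge n$, then (7) gives $\gamma_i<\delta$, and (4) gives the stated bound.

(iii) The gap takes finitely many values at the local minimizers of **PDP**$_0,\dots,$ **PDP**$_{S+1}$. Choose $\delta>0$ below all the positive ones, with the corresponding $\eta$ and $n$. As in (ii), Step 6 begins with at most $S+1$ nodes and a gap below $\delta$. It ends at a local minimizer whose gap is no larger, and is therefore zero. By (4), the output is $\mathbf x^*$. ∎
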